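# The Exact Price of Dimension for Convex Multiclass Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex surrogate loss that is consistent for classification with $n$ labels needs $n-1$ real scores. We determine how much accuracy is lost with fewer. Over all convex surrogates with $d$ scores and all deterministic decoders, the infimum of the worst-case excess classification error is $0$ if $n\le d+1$, $1/(d+1)$ if $n=d+2$, and $1/(\lceil d/2\rceil+1)$ for every larger $n$. We also find, up to universal constants, the number of scores needed when the surrogate is minimized only to finite precision. At a precision independent of $n$, a hashed surrogate reaches excess error $\varepsilon$ with $O(\varepsilon^{-1}\log n)$ scores, whereas label embeddings need $\Omega(\min\{n,\varepsilon^{-2}\})$.

## 1. Introduction

Most classifiers output a vector of real scores, are trained with a loss that is convex in those scores, and decode the scores into a label. The usual choice is one score per label. In retrieval, tagging and structured prediction there may be millions of labels, and practical systems use far fewer scores.

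This saving has a cost that more data cannot remove. Ramaswamy and Agarwal (2016) proved that no convex loss with fewer than $n-1$ scores is consistent for $n$ labels. Their theorem does not say how large the resulting error is. Nueve et al. (2024) took up the problem of trading consistency against dimension and analyzed it for polytope embeddings. The optimal trade-off over all convex surrogates has remained open.

**The price of dimension.** We measure a surrogate by its *floor*, the largest excess classification error that can persist as the excess surrogate risk tends to zero. We ask for the smallest floor available with $d$ scores, and for how the answer changes when the excess surrogate risk is small but positive.

**Contributions.**

1. We determine the optimal floor exactly for every $n$ and $d$ (Theorem 2, proved in Sections 3 and 4). It stops depending on $n$ at $n=d+3$.
2. Consistency on all distributions whose top label has probability at least $\tau$ takes exactly $2\lfloor1/\tau\rfloor-1$ scores, once $n>2\lfloor1/\tau\rfloor$. We also find the exact optimal error for estimating all the label probabilities (Section 4.3).
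3. For large $n$, consistency under a margin $\gamma$ takes $\Theta(1/\gamma)$ scores, while label embeddings need $\Omega(1/\gamma^2)$ (Section 4.3).
4. For bounded losses minimized to a precision $\delta$ below a fixed power of $\varepsilon$, excess error $\varepsilon$ takes $\Theta(\min\{n,\ \varepsilon^{-1}(1+\log n/\log(1/\delta))\})$ scores (Section 5).

**Related work.** Osokin et al. (2017) introduced consistency up to a fixed level, which is our floor, and stressed that the constants in risk bounds matter. Struminsky et al. (2018) bounded these quantities for quadratic surrogates.

Label embeddings regress on a code vector for each label (Hsu et al., 2009). Zhang and Scott (2023) bound their irreducible error in terms of the coherence of the code, which gives error $\varepsilon$ with $O(\varepsilon^{-2}\log n)$ scores. Binary encodings use $\lceil\log_2n\rceil$ scores and are consistent when some label has probability above $1/2$ (Ramaswamy et al., 2018; Nueve et al., 2024).

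The closest construction is that of Agarwal and Agarwal (2015), who obtain coarse probability estimates from a vector of quantiles. Our first stage uses their idea. Quantiles alone give a floor of at most $2/(d+1)$, at a precision that depends on $n$. In the other direction, the subspace method of Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021) can be adapted to give a floor of at least $1/(d+1)-1/n$. The order $1/d$ is therefore implicit in earlier techniques. To our knowledge, the exact values, the general margin lower bound and the finite-precision trade-off are new.

Our exact lower bounds use the topological Radon theorem (Bajmóczy and Bárány, 1979) and the van Kampen–Flores theorem, which we derive by the constraint method of Blagojević et al. (2014). Chornomaz et al. (2025) use the Borsuk–Ulam theorem to bound the dimension of reductions from binary concept learning to convex optimization.

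Our upper bounds first locate candidates and then weigh them, as in two-pass algorithms for frequent items (Misra and Gries, 1982). Eliciting one statistic jointly with another on which it depends is also a known device (Frongillo and Kash, 2021). Section 5 uses list recovery (Guruswami and Indyk, 2001), and cohorts of hash functions with least-squares decoding over a candidate set (Erlingsson et al., 2014; Kairouz et al., 2016).

## 2. Preliminaries

### 2.1 Convex surrogates

Let $\Delta$ be the simplex of distributions on $[n]=\{1,\dots,n\}$, with vertices $e_1,\dots,e_n$. A *$d$-dimensional surrogate* consists of a nonempty convex set $U\subseteq\mathbb R^d$, convex losses $L_1,\dots,L_n:U\to[0,\infty)$, and a measurable link $\psi:U\to[n]$.

For any family indexed by labels, a subscript $p$ denotes the average under $p$, as in $L_p=\sum_yp_yL_y$. The surrogate regret and the classification regret are
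$$\rho(u,p)=L_p(u)-\inf_UL_p,\qquad r(y,p)=\|p\|_\infty-p_y .$$
The surrogate is *calibrated on* $\mathcal P\subseteq\Delta$ if, for each $p\in\mathcal P$, $\rho(u_i,p)\to0$ implies $r(\psi(u_i),p)\to0$. We do not assume that the losses are smooth or that minimizers exist.

**Lemma 1.** *Every surrogate has the following properties.*

*(a) If $p_i\to p$ and $\rho(u_i,p_i)\to0$, then $\rho(u_i,p)\to0$.*

*(b) For each $\delta>0$ there is a continuous map $u(\cdot)$ from $\Delta$ into a polytope contained in $U$ such that $\rho(u(p),p)\le\delta$ for all $p$.*

**Proof.** See Supplementary Section A.

### 2.2 Dimension vs. accuracy

Define
$$\omega(\delta)=\sup\{r(\psi(u),p):\ u\in U,\ p\in\Delta,\ \rho(u,p)\le\delta\}.$$
The *floor* of the surrogate is $\lim_{\delta\downarrow0}\omega(\delta)$. Let $\varepsilon^*(n,d)$ be the infimum of the floor over all $d$-dimensional surrogates.

To interpret the floor, let $p_X$ be the conditional label distribution given features $X$, and let $h$ be a score function. Markov's inequality gives
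$$\mathbb E\,r(\psi(h(X)),p_X)\le\omega(\delta)+\delta^{-1}\,\mathbb E\,\rho(h(X),p_X).\tag{1}$$
So the limiting excess classification risk is at most the floor when the excess surrogate risk vanishes. By compactness and Lemma 1(a), some single $p$ and some minimizing sequence attain the floor.

**Theorem 2.** *For all $n\ge2$ and $d\ge1$,*
$$\varepsilon^*(n,d)=\begin{cases}0,&n\le d+1,\\[2pt] \dfrac1{d+1},&n=d+2,\\[8pt] \dfrac1{\lceil d/2\rceil+1},&n\ge d+3.\end{cases}$$

The theorem is unchanged if we require $U=\mathbb R^d$. Our constructions have a compact domain $U$ and $M$-Lipschitz losses for some $M$. Such losses extend convexly as $\min_{v\in U}(L_y(v)+M\|u-v\|)+M\operatorname{dist}(u,U)$. Projection onto $U$ increases none of the extended losses, so the link can project first.

## 3. Few Labels

If $n\le d+1$, take $U=\Delta$, $L_y(u)=\frac12\|u-e_y\|^2$ and the argmax link. Then $\rho=\frac12\|u-p\|^2$ and $r\le2\sqrt\rho$, so the floor is zero. With any more labels, two distributions that have no label in common must share a score vector.

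**Proposition 3.** *Let $d\ge0$, $n\ge d+2$ and $\delta>0$. For every $d$-dimensional surrogate there are $u\in U$ and $p,q\in\Delta$ with disjoint supports such that $\rho(u,p)\le\delta$ and $\rho(u,q)\le\delta$. Moreover:*

*(a) The two supports can be chosen to have total size at most $d+2$.*

*(b) If $n\ge d+3$, they can instead be chosen to have size at most $\lceil d/2\rceil+1$ each.*

**Proof.** See Supplementary Section B.

The label $\psi(u)$ is absent from one of the two supports. If that support has at most $m$ elements, the regret is at least $1/m$. Taking $m=d+1$ in (a) and $m=\lceil d/2\rceil+1$ in (b) proves both lower bounds in Theorem 2.

Part (a) is matched by a square loss with one heavily weighted class. Let $n=d+2$, $\nu=1/(d+1)$ and $\theta>0$. On the $d$-dimensional probability simplex $U\subset\mathbb R^{d+1}$, set
$$L_y(u)=\|u-e_y\|^2\quad(y<n),\qquad L_n(u)=\Big(1+\frac{1+\nu}{\theta}\Big)\|u-\nu\mathbf 1\|^2 .$$
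The link predicts $n$ if $\max_yu_y\le\nu+\theta$. Otherwise it predicts a largest coordinate of $u$.

**Proposition 4.** *This surrogate has floor at most $1/(d+1)+\theta$.*

**Proof.** See Supplementary Section C.

Letting $\theta\to0$ proves Theorem 2 for $n=d+2$.

## 4. Many Labels

For larger $n$ we use $k$ scores to locate $k$ candidate labels, and $k-1$ more to compare their probabilities. What the second group estimates depends on the values in the first. We begin by showing that a single convex loss can accommodate this dependence.

### 4.1 Two-stage surrogates

**Lemma 5.** *Let $S$ be a compact convex set and $T$ the ball of radius $R$ about the origin, each in a Euclidean space. Let $g_y:S\to\mathbb R$ be continuous and $\mu$-strongly convex. Let $f_y:S\to T$ be $C^2$, with first and second derivatives along unit directions bounded in norm by $G$ and $H$. If $\beta>0$ and $\beta(G^2+RH)\le\mu$, then*
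$$L_y(s,t)=g_y(s)+\beta\big(\tfrac12\|t\|^2-\langle t,f_y(s)\rangle\big)\tag{2}$$
*is jointly convex on $S\times T$. Writing $\rho=\rho((s,t),p)$, we have*
$$g_p(s)-\min_S g_p\le\rho+\tfrac12\beta R^2,\qquad\|t-f_p(s)\|\le\sqrt{2\rho/\beta}.\tag{3}$$

**Proof.** See Supplementary Section D.

Adding a constant makes (2) nonnegative and changes no regret. The second stage perturbs the first slightly. In return it estimates $f_p(s)$ without bias at whichever $s$ is reported.

### 4.2 Locating and weighing candidates

Fix integers $B,k\ge1$ and $\eta\in(0,1/8]$. Represent a symbol $b\in[B]$ by the interval $[b-1,b]$, and let $F_b$ be the distribution function of the uniform law on that interval. For $s\in[0,B]^k$, define the regularized quantile loss
$$Q_b(s)=\sum_{j=1}^k\int_0^{s_j}\Big(F_b(x)-\frac j{k+1}+\frac{\eta x}B\Big)\,dx .$$
It is $(\eta/B)$-strongly convex.

**Lemma 6.** *Let $\pi$ be a distribution on $[B]$, and suppose $Q_\pi(s)\le\min Q_\pi+\eta^2$. For every $b$ with $\pi_b\ge\frac1{k+1}+8\eta$, some coordinate $s_j$ lies in $[b-1+\eta,\ b-\eta]$.*

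**Proof.** See Supplementary Section D.

Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. Put
$$\phi_b(x)=\chi\Big(\frac{x-b+1}\eta\Big)\,\chi\Big(\frac{b-x}\eta\Big).$$
This function equals $1$ on $[b-1+\eta,b-\eta]$ and vanishes outside $(b-1,b)$. Its first two derivatives are $O(1/\eta)$ and $O(1/\eta^2)$. Write $\operatorname{lab}(x)=\max\{1,\lceil x\rceil\}$.

**The loss.** Take $B=n$, and let $P$ be the orthogonal projection of $\mathbb R^k$ onto the vectors with zero sum. Let $T$ be the ball of radius $\sqrt k$ in that subspace. Use (2) with
$$g_y=Q_y,\qquad f_y(s)=P\big(\phi_y(s_1),\dots,\phi_y(s_k)\big),\qquad\beta=\frac{c\,\eta^3}{nk},$$
where $c>0$ is a small universal constant. The dimension is $2k-1$.

**The link.** Choose an index $j$ that maximizes $t_j$, and predict $\operatorname{lab}(s_j)$.

**Proposition 7.** *These losses are convex. Whenever $\|p\|_\infty\ge\frac1{k+1}+8\eta$, every $u=(s,t)$ satisfies*
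$$r(\psi(u),p)\le2\sqrt{\rho(u,p)/\beta}.$$

**Proof.** See Supplementary Section E.

For all other $p$, every prediction has regret below $\frac1{k+1}+8\eta$. Take $k=\lceil d/2\rceil$, so that $2k-1\le d$, and let $\eta\to0$. This completes the proof of Theorem 2.

### 4.3 Consequences and comparisons

**Low noise.** Nueve et al. (2024) study calibration on the sets $\{p:\|p\|_\infty\ge\tau\}$. We can give the exact dimension for these sets.

**Corollary 8.** *Let $\tau\in(0,1]$ and $n>2\lfloor1/\tau\rfloor$. The least dimension of a surrogate calibrated on $\{p:\|p\|_\infty\ge\tau\}$ is $2\lfloor1/\tau\rfloor-1$.*

**Proof.** See Supplementary Section E.

For example, five scores suffice for any number of labels if the top label has probability at least $0.26$. No gap between the top two labels is needed.

**Probability estimation.** Replace the link by an estimator $\hat p:U\to\mathbb R^n$, and define the floor with $\|\hat p(u)-p\|_\infty$ in place of $r$.

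**Corollary 9.** *For $n\ge d+2$, the infimum of this floor over $d$-dimensional surrogates is $1/(2\lfloor d/2\rfloor+2)$.*

**Proof.** See Supplementary Section E.

**Margins and label embeddings.** Let $\mathcal M_\gamma$ be the set of distributions whose two largest probabilities differ by at least $\gamma$. Call a surrogate a *label embedding* if $L_y(u)=A(u)-\langle u,v_y\rangle+c_y$ for a common function $A$, vectors $v_y\in\mathbb R^d$ and constants $c_y$. This class includes square loss on output codes and softmax with a fixed output matrix.

**Proposition 10.** *Let $d\ge1$.*

*(a) If $n\ge16d+4$, no $d$-dimensional surrogate is calibrated on $\mathcal M_{1/(8d+2)}$.*

*(b) If $n>36(d+1)$ and $\gamma=1/(5\sqrt{d+1})$, every $d$-dimensional label embedding has floor at least $\gamma$ and is not calibrated on $\mathcal M_\gamma$.*

**Proof.** See Supplementary Section F.

Every $p\in\mathcal M_\gamma$ has $\|p\|_\infty\ge\gamma$. Corollary 8 and part (a) therefore show that the optimal dimension under a margin is $\Theta(1/\gamma)$ for large $n$. By part (b), label embeddings need quadratically more scores.

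## 5. Finite Precision and Hashing

The constant in Proposition 7 grows with $n$. By (1), the precision $\delta$ governs how quickly the floor is approached, so we now treat it as a resource. To fix the scale, we require all losses to take values in $[0,1]$. Let $d^*(n,\varepsilon,\delta)$ be the least dimension of such a surrogate with $\omega(\delta)\le\varepsilon$.

**Theorem 11.** *There is a universal $c_0>0$ such that, for all $n\ge2$, $0<\varepsilon\le1/4$ and $0<\delta\le c_0\varepsilon^{16}$,*
$$d^*(n,\varepsilon,\delta)=\Theta\!\left(\min\left\{n,\ \frac1\varepsilon\Big(1+\frac{\log n}{\log(1/\delta)}\Big)\right\}\right).$$
*The implied constants are universal.*

**Proof.** The theorem follows from Theorem 2 and the next two propositions. See Supplementary Section I.

### 5.1 The hashed surrogate

We hash the labels into $B$ buckets in each of $D$ cohorts, and locate the heavy buckets in every cohort. Set
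$$k=\lceil2/\varepsilon\rceil,\qquad\eta=\varepsilon/16,\qquad D=\lfloor8\log n/\log B\rfloor+1,$$
where $B\ge16k^2$ is an integer. Choose maps $h_1,\dots,h_D:[n]\to[B]$ and vectors $a_1,\dots,a_n$ in the unit ball $T$ of $\mathbb R^{16kD}$ with two properties.

- **(H1)** For any lists $\Lambda_1,\dots,\Lambda_D\subseteq[B]$ of size at most $k$, fewer than $8k$ labels $y$ satisfy $h_i(y)\in\Lambda_i$ for more than $D/2$ cohorts $i$.
- **(H2)** If $x\in\mathbb R^n$ has at most $8k$ nonzero entries, then $\|\sum_yx_ya_y\|\ge\|x\|_\infty/(4B)$.

**The loss.** The first stage is $s=(s^1,\dots,s^D)$, with each $s^i\in[0,B]^k$. Define
$$g_y(s)=\frac1D\sum_{i=1}^DQ_{h_i(y)}(s^i),\qquad w_y(s)=\chi\bigg(\frac1D\sum_{i=1}^D\chi\Big(\sum_{j=1}^k\phi_{h_i(y)}(s^i_j)\Big)\bigg).$$
The weight $w_y(s)$ is a smooth test of whether most cohorts have located the bucket of $y$. Use (2) with $f_y(s)=w_y(s)a_y$ and $\beta=c\eta^3/(kB)$, for a small universal $c>0$. Finally, subtract from each loss its minimum and divide by $3kB$. The dimension is $17kD$.

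**The link.** Let $J=\{y:w_y(s)>0\}$. Fit $t\approx\sum_{y\in J}\hat x_ya_y$ by least squares, and predict a label of $J$ with the largest coefficient. If $J$ is empty, predict label $1$.

**Proposition 12.** *Maps and vectors satisfying (H1) and (H2) exist. The resulting losses are convex and take values in $[0,1]$. For a universal constant $C$, whenever $\|p\|_\infty\ge\varepsilon$,*
$$r(\psi(u),p)\le CB^2\varepsilon^{-5/2}\sqrt{\rho(u,p)}.$$

**Proof.** See Supplementary Section G.

The bound does not involve $n$. Increasing $B$ reduces the number of cohorts and demands more precision.

### 5.2 A matching lower bound

**Proposition 13.** *Let $1\le\ell\le n$ be an integer and $0<\delta\le1$. If a $d$-dimensional surrogate with losses in $[0,1]$ has $\omega(\delta)<1/\ell$, then*
$$\lfloor n/\ell\rfloor^{\ell}\le(8/\delta)^d .$$

**Proof sketch.** A classifier names only one label, so direct counting would put only $n$ on the left. However, among the mixtures of any $\ell$ labels there is one near which the classifier predicts all $\ell$ of them. The scores of that mixture must identify the whole set, and a volume bound limits the number of such score vectors. Supplementary Section H gives the full proof.

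## 6. Conclusion

A convex surrogate with $d$ scores must accept a worst-case excess error of $1/(\lceil d/2\rceil+1)$ once there are $d+3$ labels, and it can approach this value for any number of labels. Further labels cost either precision or a logarithmic factor in dimension, at the rate given by Theorem 11. Label embeddings cannot attain these trade-offs.

Several questions remain. A randomized link puts probability at most $1/2$ on one of the supports in Proposition 3, so randomization can at best halve the optimal floor. We do not know its exact value in that case. We have not optimized the exponent 16 in Theorem 11. Finally, our regrets are measured against unrestricted score functions, and the corresponding trade-off for a restricted model class is open.

---

# Supplementary Material

## A. Proof of Lemma 1

Write $V(p)=\inf_UL_p$, and let $p_i\to p$. Since $V$ is an infimum of linear functions, $\limsup V(p_i)\le V(p)$. There are numbers $\kappa_i\to1$ with $p_i\ge\kappa_ip$ coordinatewise. The losses are nonnegative, so $L_{p_i}\ge\kappa_iL_p$, and hence $\liminf V(p_i)\ge V(p)$. Thus $V$ is continuous. Part (a) follows from
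$$L_p(u_i)\le\big(V(p_i)+\rho(u_i,p_i)\big)/\kappa_i\to V(p).$$

For (b), the sets $\{p:\rho(u,p)<\delta\}$, indexed by $u\in U$, are relatively open and cover $\Delta$. Take a finite subcover, given by $u_1,\dots,u_m$, and a subordinate continuous partition of unity $(\lambda_i)$. Set $u(p)=\sum_i\lambda_i(p)u_i$. Convexity of $L_p$ gives $\rho(u(p),p)\le\delta$. ∎

## B. Proof of Proposition 3

The Borsuk–Ulam theorem states that a continuous odd map from the unit $\ell_1$ sphere of $\mathbb R^N$ to $\mathbb R^{N-1}$ has a zero. Let $u(\cdot)$ be the map of Lemma 1(b). We use only the first $N$ labels.

For (a), take $N=d+2$ and $\Phi(p)=(1,u(p))$. For (b), take $N=d+3$ and $\Phi(p)=(1,u(p),\sigma(p))$, where $\sigma(p)$ is the mass of $p$ outside its $\lfloor N/2\rfloor$ largest coordinates. In both cases $\Phi$ is continuous and takes values in $\mathbb R^{N-1}$.

Extend $\Phi$ to nonnegative vectors by $\Phi(x)=\|x\|_1\Phi(x/\|x\|_1)$ and $\Phi(0)=0$. The extension is continuous. The odd map $x\mapsto\Phi(x^+)-\Phi(x^-)$ therefore has a zero with $\|x\|_1=1$.

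At this zero, the first coordinate gives $\|x^+\|_1=\|x^-\|_1=1/2$. So $p=2x^+$ and $q=2x^-$ are distributions with disjoint supports, and $u(p)=u(q)$. This proves (a).

In case (b), one of the two supports has at most $\lfloor N/2\rfloor$ elements, so $\sigma$ vanishes at that distribution. Since $\sigma(p)=\sigma(q)$, it vanishes at both. Both supports therefore have size at most $\lfloor(d+3)/2\rfloor=\lceil d/2\rceil+1$. ∎

## C. Proof of Proposition 4

Fix $p$, and put $m=\max_{y<n}p_y$ and $Z=1+(1+\nu)p_n/\theta$. Completing the square gives $\rho(u,p)=Z\|u-u^*\|^2$, where $u^*\in U$ satisfies
$$u^*_y-\nu=\frac{p_y-(1-p_n)\nu}{Z}.$$
Hence $u^*$ orders the labels $y<n$ in the same way as $p$, and
$$\max_yu^*_y-\nu-\theta=\frac{m-p_n-\nu-\theta}{Z}.$$

Let $\rho(u_i,p)\to0$, so that $u_i\to u^*$. If $\psi(u_i)=n$ infinitely often, then $m-p_n\le\nu+\theta$, and so $r(n,p)\le\nu+\theta$. If $\psi(u_i)=y<n$ infinitely often, then $p_y=m$ and $m-p_n\ge\nu+\theta$, and so $r(y,p)=0$. The floor is attained by some $p$ and some such sequence, which proves the claim. ∎

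## D. Proofs of Lemmas 5 and 6

**Lemma 5.** The function $g_y(s)-\frac\mu2\|s\|^2$ is convex. The remainder of (2) is $C^2$, and its second derivative in a direction $(a,b)$ is at least
$$\mu\|a\|^2+\beta\big(\|b\|^2-2G\|a\|\|b\|-RH\|a\|^2\big)\ge\big(\mu-\beta(G^2+RH)\big)\|a\|^2\ge0 .$$
So $L_y$ is convex. Next, $f_p(s)\in T$ and
$$L_p(s,t)=g_p(s)+\tfrac\beta2\|t-f_p(s)\|^2-\tfrac\beta2\|f_p(s)\|^2 .$$
This identity gives $\inf L_p\le\min g_p$ and $L_p(s,t)\ge g_p(s)-\beta R^2/2$, which prove the first inequality in (3). Comparing $(s,t)$ with $(s,f_p(s))$ proves the second. ∎

**Lemma 6.** The interval $[F_\pi(b-1)+4\eta,\ F_\pi(b)-4\eta]$ lies in $(0,1)$ and has length at least $1/(k+1)$. It therefore contains $j/(k+1)$ for some $j\in[k]$.

The derivative of $Q_\pi$ in coordinate $j$, at $s_j=x$, is $F_\pi(x)-\frac j{k+1}+\frac{\eta x}B$. Since $F_\pi$ is nondecreasing and 1-Lipschitz, this derivative is at most $-\eta$ for $x\le b-1+2\eta$ and at least $\eta$ for $x\ge b-2\eta$.

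If $s_j<b-1+\eta$, moving $s_j$ to $b-1+2\eta$ lowers $Q_\pi$ by more than $\eta^2$. If $s_j>b-\eta$, moving it to $b-2\eta$ does the same. Either case contradicts the hypothesis. ∎

## E. Proofs of Proposition 7 and Its Corollaries

**Proposition 7.** In Lemma 5 we have $\mu=\eta/n$, $R=\sqrt k$, $G=O(1/\eta)$ and $H=O(1/\eta^2)$. For small enough $c$, both $\beta(G^2+RH)\le\mu$ and $\beta k\le\eta^2$ hold. In particular, the losses are convex.

If $\rho>\eta^2/2$, the claimed bound exceeds $1$. Suppose instead that $\rho\le\eta^2/2$. Then (3) gives $Q_p(s)\le\min Q_p+\eta^2$. Put
$$m_j=\sum_zp_z\phi_z(s_j),$$
so that $f_p(s)=Pm$ and $m_j\le p_{\operatorname{lab}(s_j)}$ for every $j$.

Let $y$ be a most probable label. By Lemma 6, $m_j=p_y$ for some $j$. Let $i$ be the index chosen by the link. Since $P$ preserves differences between coordinates, (3) gives
$$p_{\operatorname{lab}(s_i)}-p_y\ge m_i-m_j\ge t_i-t_j-\sqrt2\,\|t-Pm\|\ge-2\sqrt{\rho/\beta}.\qquad∎$$

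**Corollary 8.** Let $k=\lfloor1/\tau\rfloor$. Then $1/(k+1)<\tau$, so Proposition 7 with small $\eta$ gives calibration in dimension $2k-1$.

Now take any surrogate of dimension $d=2k-2$. This case includes all smaller dimensions, and $n\ge d+3$. Proposition 3(b) gives pairs $(u_i,p_i)$ such that $\rho(u_i,p_i)\to0$, the support of $p_i$ has at most $k$ elements, and $\psi(u_i)$ lies outside that support.

Pass to a subsequence along which the support and the predicted label are constant and $p_i\to p$. Then $\|p\|_\infty\ge1/k\ge\tau$, and the predicted label has probability zero under $p$. By Lemma 1(a), $\rho(u_i,p)\to0$. Calibration therefore fails at $p$. ∎

**Corollary 9.** Let $k=\lfloor d/2\rfloor$. In Proposition 3(a), the smaller support has at most $k+1$ elements, so $\|p-q\|_\infty\ge1/(k+1)$. The estimate $\hat p(u)$ is at distance at least $1/(2k+2)$ from one of the two distributions.

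For the upper bound with $k=0$, report $1/2$ in every coordinate. For $k\ge1$, use the loss of Section 4.2 without the projection $P$, taking $T$ to be the ball of radius $\sqrt k$ in $\mathbb R^k$. The dimension is $2k$. With $\tau=\frac1{k+1}+8\eta$, set
$$\hat p_y=\max\big(\{\tau/2\}\cup\{t_j:\operatorname{lab}(s_j)=y\}\big).$$

Suppose $\rho\le\eta^2/2$. Replacing $t$ by the vector $m$ above changes $\hat p$ by at most $\sqrt{2\rho/\beta}$ in each coordinate. After this replacement, Lemma 6 gives $\hat p_y=p_y$ when $p_y\ge\tau$. When $p_y<\tau$, we have $\tau/2\le\hat p_y\le\max\{\tau/2,p_y\}$. The floor is therefore at most $\tau/2$. Let $\eta\to0$. ∎

## F. Proof of Proposition 10

In each part we find two distributions in $\mathcal M_\gamma$ that have different top labels and a common minimizing sequence. The link then has regret at least $\gamma$ infinitely often for one of them.

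**Part (a).** Extend each $L_y$ by $+\infty$ outside $U$, and let $L_y^*$ be its convex conjugate. For proper convex functions whose domains have a common relative interior point, the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained (Rockafellar, 1970, Theorem 16.4). So there are $z_y\in\mathbb R^d$ with
$$\sum_yz_y=0,\qquad\sum_yL_y^*(z_y)=-\inf_U\sum_yL_y .$$

The gaps $\Gamma_y(u)=L_y(u)+L_y^*(z_y)-\langle z_y,u\rangle$ are nonnegative. All of them tend to zero along a minimizing sequence $(u_i)$ for $\sum_yL_y$. If $z_p=0$, then $L_p$ and $\Gamma_p$ differ by a constant, so $\rho(u_i,p)\to0$.

Let $\alpha=1/(4d+1)$. Call a label $y$ *good* if $z_p=0$ for some $p=\alpha e_y+(1-\alpha)q$ with $q\in\Delta$ and $\|q\|_\infty\le2/n$. Such a $p$ has top label $y$ and margin at least $\alpha-2/n\ge1/(8d+2)$. It remains to find two good labels.

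Let $W\subseteq\mathbb R^n$ be the space of functions $x\mapsto\langle a,z_x\rangle$ on the labels, with $a\in\mathbb R^d$. Each $f\in W$ has zero sum. If $y$ is not good, strict separation gives $f\in W$ with $f(y)>-4d\langle q,f\rangle$ for every admissible $q$. Take
$$q_x=\frac1n\Big(1+\mathbf 1\{f(x)<0\}-\frac{|\{f<0\}|}n\Big).$$
This $q$ is admissible, and $\langle q,f\rangle=-\|f\|_1/(2n)$. Hence $f(y)>2d\|f\|_1/n$.

By Auerbach's lemma, $W$ has a basis $(f_i)$ of at most $d$ vectors of unit $\ell_1$ norm in which every coefficient of every $f\in W$ is at most $\|f\|_1$ in absolute value. A label that is not good therefore satisfies $\sum_i|f_i(y)|>2d/n$. These sums total at most $d$ over all labels. So more than half of the labels are good.

**Part (b).** This is a form of the rank argument for deterministic frequency sketches (cf. Ganguly, 2008). Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of $\mathbf 1$ and the $d$ coordinate functions of $y\mapsto v_y$. Its trace is at most $d+1$.

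Hence there are two labels $y,y'$ for which $x=\Pi e_y$ and $x'=\Pi e_{y'}$ have Euclidean norm at most $\kappa=\sqrt{(d+1)/(n-1)}\le1/6$. The entries of each vector sum to $1$. Put $b=|x|+|x'|$ and $Z=\|b\|_1\le2\kappa\sqrt n$, and define
$$p=\frac{b+e_y-x}Z,\qquad q=\frac{b+e_{y'}-x'}Z .$$

Both are distributions, and $\Pi(p-q)=0$. Thus $v_p=v_q$, and so $\rho(\cdot,p)=\rho(\cdot,q)$. Moreover, $Zp_y\ge1$, while every other entry of $Zp$ is at most $3\kappa\le1/2$. The same holds for $q$ and $y'$. Both margins are at least $1/(2Z)\ge1/(5\sqrt{d+1})$. ∎

## G. Proof of Proposition 12

**Property (H1).** Choose all hash values independently and uniformly. For fixed lists of size $k$, a label hits more than half of them with probability at most $2^D(k/B)^{D/2}\le B^{-D/4}$. A union bound over the lists and over sets of $8k$ labels bounds the failure probability by
$$B^{kD}\,n^{8k}\,B^{-2kD}<1,$$
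since $B^D>n^8$.

**Property (H2).** Let $N=16kD$ and $\sigma=1/(4B)$. Choose the $a_y$ independently and uniformly in the unit ball of $\mathbb R^N$. The product of the unit balls of dimensions $j$ and $N-j$ lies in a ball of radius $\sqrt2$. So the probability that $a_y$ is within $\sigma$ of a fixed subspace of dimension $j\le N/2$ is at most
$$2^{N/2}\sigma^{N-j}\le(2B)^{-8kD}.$$
There are at most $n^{8k}$ ways to choose $y$ and $\min\{8k,n\}-1$ other labels. With positive probability, then, every $a_y$ is farther than $\sigma$ from the span of any such set of others. This implies (H2).

**Convexity and range.** Give the first stage the norm $\|s\|^2=\frac1D\sum_i\|s^i\|_2^2$. In this norm $g_y$ is $(\eta/B)$-strongly convex.

Along a direction $v=(v^1,\dots,v^D)$, the sum $\sum_j\phi_{h_i(y)}(s^i_j)$ has first derivative $O(\sqrt k\|v^i\|_2/\eta)$ and second derivative $O(\|v^i\|_2^2/\eta^2)$. The first two derivatives of $\chi$ are bounded. The chain rule and averaging over $i$ therefore give $G^2=O(k/\eta^2)$ and $H=O(k/\eta^2)$.

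Since $R=1$, a small enough $c$ ensures both the condition of Lemma 5 and $\beta\le\eta^2/4$. Before rescaling, each loss varies by at most $2kB+2\beta\le3kB$. The rescaled losses thus take values in $[0,1]$.

**Regret.** Let $\rho'=3kB\rho$ be the surrogate regret before rescaling. We show that
$$r(\psi(u),p)\le8B\sqrt{2\rho'/\beta}.\tag{4}$$
If $\rho'>\eta^2/8$, the right side exceeds $1$. Otherwise (3) gives $g_p(s)-\min g_p\le\eta^2/4$. This quantity is the average over cohorts of the quantile regret for the law of $h_i(Y)$, where $Y\sim p$. So at least three quarters of the cohorts have quantile regret at most $\eta^2$.

Let $y$ be a most probable label. In every cohort its bucket has mass at least $\varepsilon\ge\frac1{k+1}+8\eta$. By Lemma 6, the inner value of $\chi$ is $1$ in at least three quarters of the cohorts. Hence $w_y(s)=1$.

If $w_z(s)>0$, then $h_i(z)\in\{\operatorname{lab}(s^i_j):j\in[k]\}$ for more than half of the cohorts. By (H1), $|J|<8k$.

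Put $x_z=p_zw_z(s)$. Then $x$ is supported on $J$, and $f_p(s)=\sum_zx_za_z$. Least squares is an orthogonal projection, so (H2) and (3) give
$$\|\hat x-x\|_\infty\le4B\,\|t-f_p(s)\|\le4B\sqrt{2\rho'/\beta}.$$
The predicted label $\hat y$ satisfies $p_{\hat y}\ge x_{\hat y}\ge x_y-2\|\hat x-x\|_\infty$, and $x_y=p_y$. This proves (4). Substituting the values of $\rho'$, $\beta$, $k$ and $\eta$ gives the proposition. ∎

## H. Proof of Proposition 13

Let $\alpha=\delta/2$. By Lemma 1(b), there is a continuous map $u(\cdot)$ into a polytope $U'\subseteq U$ with $\rho(u(p),p)\le\alpha$. Work in the affine hull of $U'$, which has dimension $d'\le d$. If $d'=0$, volume means counting measure.

**A symmetric core.** Following Stein (1956), integrate over $x\in U'$ to get
$$\int_{U'}\operatorname{vol}\big(U'\cap(2x-U')\big)\,dx=\int_{U'}\operatorname{vol}\Big(\frac{v+U'}2\Big)\,dv=2^{-d'}\operatorname{vol}(U')^2 .$$
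So for some $x\in U'$, the interior $K$ of $(U'-x)\cap(x-U')$ has volume at least $2^{-d'}\operatorname{vol}(U')$. The set $K$ is convex and symmetric about the origin.

Define $v(p)=(1-\alpha)u(p)+\alpha x$. Every point of $v(p)+\alpha K$ has the form $(1-\alpha)u(p)+\alpha x'$ with $x'\in U'$. It therefore lies in $U'$ and, by convexity and boundedness of the losses, has surrogate regret at most $2\alpha=\delta$.

If $p$ has at most $\ell$ labels in its support, a prediction outside the support has regret at least $1/\ell>\omega(\delta)$. For such $p$ we conclude that
$$\psi\big(v(p)+\alpha K\big)\subseteq\operatorname{supp}p.\tag{5}$$

**One score vector for each tuple.** Take $\ell$ disjoint blocks of $\lfloor n/\ell\rfloor$ labels. For a tuple $\mathbf y=(y_1,\dots,y_\ell)$ with one label from each block, let $\Delta_{\mathbf y}$ be the face of $\Delta$ spanned by these labels. Let $A_i$ be the closure of $\{p\in\Delta_{\mathbf y}:\psi(v(p))=y_i\}$.

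By (5), for every $I\subseteq[\ell]$ the face spanned by $\{y_i:i\in I\}$ is covered by $\bigcup_{i\in I}A_i$. The Knaster–Kuratowski–Mazurkiewicz lemma states that closed sets with this covering property have a common point. Let $v_{\mathbf y}$ be the image of such a point under $v$. By continuity, every neighborhood of $v_{\mathbf y}$ contains points linked to each of $y_1,\dots,y_\ell$.

**Packing.** Suppose that $v_{\mathbf y}+\frac\alpha2K$ meets $v_{\mathbf y'}+\frac\alpha2K$. Then $v_{\mathbf y'}$ lies in the open set $v_{\mathbf y}+\alpha K$. By (5), each $y'_i$ belongs to $\{y_1,\dots,y_\ell\}$. The blocks are disjoint, so $\mathbf y'=\mathbf y$.

We have found $\lfloor n/\ell\rfloor^\ell$ disjoint subsets of $U'$. Each has volume at least $(\delta/8)^{d'}\operatorname{vol}(U')$, and the proposition follows. ∎

## I. Proof of Theorem 11

**Upper bound.** The square loss at the start of Section 3 has dimension $n-1$, takes values in $[0,1]$, and has $\omega(\delta)\le2\sqrt\delta\le\varepsilon$.

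For the other term, use Proposition 12 with $B=\lceil\delta^{-1/8}\rceil$. For small enough $c_0$ we have $B\ge81/\varepsilon^2\ge16k^2$. If $\|p\|_\infty<\varepsilon$, every prediction has regret below $\varepsilon$. Otherwise, surrogate regret at most $\delta$ implies
$$r\le4C\delta^{1/4}\varepsilon^{-5/2}\le4Cc_0^{1/4}\varepsilon^{3/2}\le\varepsilon,$$
again for small enough $c_0$. The dimension is
$$17kD\le17\lceil2/\varepsilon\rceil\Big(1+\frac{64\log n}{\log(1/\delta)}\Big).$$

**Lower bound.** If $\omega(\delta)\le\varepsilon$, then $d\ge1$ and the floor is at most $\varepsilon$. Theorem 2 gives $d\ge\min\{n-1,\ 1/\varepsilon-1\}$. This settles the case $n<1/\varepsilon$.

Otherwise, let $\ell=\lceil1/\varepsilon\rceil-1$. Then $d\ge\ell$, $\ell\le n$ and $\varepsilon<1/\ell$. Since $\lfloor n/\ell\rfloor\ge n/(2\ell)$ and $2\ell\le8/\delta$, Proposition 13 gives
$$d\ge\ell\Big(\frac{\log n}{\log(8/\delta)}-1\Big).$$
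Adding the inequality $2d\ge2\ell$ yields $3d\ge\ell\,\big(1+\log n/\log(8/\delta)\big)$. Finally, $\ell\ge3/(4\varepsilon)$ and $\log(8/\delta)\le3\log(1/\delta)$, which gives the stated order. ∎
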